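\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Dw}{\Dc^w}
\newcommand{\Des}{\Dc_\epsilon^{\text{s}}}
\newcommand{\Dts}{\Dc_t^{\text{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}

\title{A Short Proof of the Regret Bounds for Safe Gaussian Process Bandits}
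\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a safe Gaussian process (GP) bandit problem, a learner maximizes an unknown reward and may never violate an unknown constraint. Amani, Alizadeh and Thrampoulidis proved sublinear regret for the two-phase algorithm SGP-UCB, with one theorem for constraint kernels of finite dimension and another for kernels of infinite dimension. We prove both theorems, with the same constants, by one short argument. The posterior variance is the smallest error of a linear predictor, so it suffices to exhibit one good predictor. Ours uses only the exploration rounds and reproduces a finite set of features exactly. No perturbation bound for the posterior is needed, and the one eigenvalue estimate we use is derived from a scalar differential inequality. The argument also removes a factor $T^{-3}$ from the accuracy required of the kernel approximation.
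\end{abstract}

\section{Introduction}
Optimistic bandit algorithms have low regret because the action they play looks at least as good as the optimal one. With an unknown safety constraint, this comparison is available only after the optimal action has been certified as safe. The algorithm SGP-UCB of Amani, Alizadeh and Thrampoulidis \cite{AAT} first samples at random from a seed set of safe actions, and then runs GP-UCB \cite{SKKS} on the actions it can certify. The main task in its analysis is to show that the first phase makes the posterior variance of the constraint small at the optimal action.

In \cite{AAT}, this is done by rewriting the variance in feature space and applying the matrix Chernoff inequality. For a kernel of infinite dimension, the argument is repeated for an approximating kernel, and a perturbation bound from \cite{MK} compares the two posteriors. Here we bound the true variance directly, by a calculation that is the same in both cases. Theorems \ref{thm:finite} and \ref{thm:infinite} below contain the theorems with the same numbers in \cite{AAT}. Beyond basic calculus, linear algebra and probability, the only result we use without proof is the Sudakov--Fernique inequality. It serves only to obtain the special value of one constant for RBF reward kernels.

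\noindent{\bf Notation.} The Euclidean and $\ell_1$ norms are $\|\cdot\|_2$ and $\|\cdot\|_1$. For a symmetric matrix $\Ab$, we write $\la_{\min}(\Ab)$ for its least eigenvalue and $2^{-\Ab}$ for $\exp(-(\log 2)\Ab)$. Logarithms are natural, and $a\vee b=\max\{a,b\}$.

\subsection{Problem Statement}
We work in the Bayesian model of \cite{AAT}. The decision set $\Dc_0\subset\R^d$ is finite. In round $t$ the learner plays $\x_t\in\Dc_0$ and observes $y_t=f(\x_t)+\eta_t$ and $z_t=g(\x_t)+\zeta_t$, where $f$ is the reward and $g$ is the constraint. An action $\x$ is safe if $g(\x)\ge h$, for a known threshold $h$. A fixed nonempty seed set $\Dw\subseteq\Dc_0$ is supplied as safe to play.

\noindent{\bf Goal.} Fix $\epsilon>0$, and let $\x^*$ maximize $f$ over $\Des=\{\x\in\Dc_0:g(\x)\ge h+\epsilon\}$. The learner should play only safe actions and keep the regret
\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=f(\x^*)-f(\x_t),
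\]
small. If $\Des$ is empty, there is no benchmark and we set $R_T=0$.

\noindent{\bf Regularity Assumptions.} The functions $f$ and $g$ are centered GPs whose kernels satisfy $k_f(\x,\x)\le1$ and $k_g(\x,\x)\le1$. The noise variables are $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The two functions, the noise variables and the learner's random draws are independent, and probabilities refer to all of them. After $t$ rounds, the posterior mean and variance of $f(\x)$ are
\begin{align}
\mu_{f,t}(\x)&=\kb_{f,t}(\x)^\top(\K_{f,t}+\sigma^2\I)^{-1}\y_t,\nonumber\\
\sigma_{f,t}^2(\x)&=k_f(\x,\x)-\kb_{f,t}(\x)^\top(\K_{f,t}+\sigma^2\I)^{-1}\kb_{f,t}(\x),\label{eq:posterior}
\end{align}
where $\y_t=[y_i]_{i\le t}$, $\kb_{f,t}(\x)=[k_f(\x_i,\x)]_{i\le t}$ and $\K_{f,t}=[k_f(\x_i,\x_j)]_{i,j\le t}$. The same notation is used for $g$. The information gain is the largest mutual information between $f$ and $T$ noisy observations, namely
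\[
\gamma_T=\max_{\x_1,\dots,\x_T\in\Dc_0}\tfrac12\log\det(\I+\sigma^{-2}\K_{f,T}).
\]

\subsection{Related work}
The algorithm, the theorems and the reduction to a variance bound are due to \cite{AAT}, which extends the safe linear bandit analysis of \cite{AAT19}. We know of no other proof of these theorems. The confidence intervals and the information gain argument are those of Srinivas et al.\ \cite{SKKS}. Losalka and Scarlett \cite{LS} obtain regret bounds for a different safe GP problem under a monotonicity assumption.

The ideas behind our two lemmas also have a history. The extremal characterization of the posterior variance is classical; see \cite{KHSS} for its connection with worst-case error in a reproducing kernel Hilbert space (RKHS). In scattered data approximation, the noiseless variance is bounded by inserting weights that reproduce polynomials and have small $\ell_1$ norm \cite{WS}, \cite[Chapter 11]{W}. Lattimore, Szepesv\'ari and Weisz \cite{LSW} control misspecification in linear bandits through the $\ell_1$ norm of least-squares weights. Lemma \ref{lem:variance} applies this method to SGP-UCB.

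Lemma \ref{lem:gram} is a known special case of the matrix Chernoff inequality, and we prove it with the trace potential of Ahlswede and Winter \cite{AW}. Where they invoke the Golden--Thompson inequality, we differentiate the potential twice, a device familiar from matrix smoothing \cite{N}.

\section{The Safe GP-UCB Algorithm}
SGP-UCB takes a horizon $T$, an exploration length $T'$ and a confidence level $\delta$. Put
\[
\beta_t=2\log\frac{|\Dc_0|t^2\pi^2}{3\delta},\qquad
w_{f,t}=\beta_t^{1/2}\sigma_{f,t-1},\qquad
w_{g,t}=\beta_t^{1/2}\sigma_{g,t-1}.
\]

\noindent{\bf First Phase.} For $t\le T'$, the actions $\x_t$ are independent and uniform on $\Dw$.

\noindent{\bf Second Phase.} For $T'<t\le T$, the algorithm plays
\begin{equation}\label{eq:rule}
\x_t\in\argmax_{\x\in\Dts}\big(\mu_{f,t-1}(\x)+w_{f,t}(\x)\big),
\qquad
\Dts=\{\x\in\Dc_0:\mu_{g,t-1}(\x)-w_{g,t}(\x)\ge h\}.
\end{equation}
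Ties are broken by a fixed rule, and a seed action is played if $\Dts$ is empty.

\begin{theorem}[Confidence intervals, \cite{SKKS}]\label{thm:conf}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $|f-\mu_{f,t-1}|\le w_{f,t}$ and $|g-\mu_{g,t-1}|\le w_{g,t}$ on all of $\Dc_0$, in every round $t$.
\end{theorem}

The proof is a union bound, included in Appendix \ref{app:theorems}. On this event every element of $\Dts$ is safe, so the algorithm is safe whenever the seed set is.

\section{Regret Analysis of SGP-UCB}
As in \cite{AAT}, let Term I be the regret of the first phase and Term II that of the second.

\noindent{\bf Bounding Term II.} The GP-UCB argument applies once $\x^*\in\Dts$. On the event of Theorem \ref{thm:conf}, this is guaranteed throughout the second phase by the condition
\begin{equation}\label{eq:target}
\sigma_{g,t}^2(\x)\le\tau:=\frac{\epsilon^2}{4\beta_T}
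\qquad\text{for all }\x\in\Dc_0\text{ and }T'\le t<T.
\end{equation}
Term II is then at most $\sqrt{C_1T\beta_T\gamma_T}$, where $C_1=8/\log(1+\sigma^{-2})$.

\noindent{\bf Bounding Term I.} With probability at least $1-\delta$, every round has regret at most
\[
B=2\sqrt{2\log(2|\Dc_0|)}\,/\delta .
\]
For the RBF kernel $k_f(\x,\x')=\exp(-\ell\|\x-\x'\|_2^2)$, one may take $B=\sqrt{2\ell d}\,\diam(\Dc_0)/\delta$ instead. These are the values in \cite{AAT}, with the unspecified universal constant there equal to $1$.

Both bounds are routine and are proved in Appendix \ref{app:theorems}. It remains to establish \eqref{eq:target}. We treat exact and approximate features together by allowing $\epsilon_0=0$ in the following definition.

\begin{definition}[Uniform approximation]
A map $\varphi:\Dc_0\to\R^D$ is an $(\epsilon_0,D)$-uniform approximation of $k_g$ if $|k_g(\x,\x')-\varphi(\x)^\top\varphi(\x')|\le\epsilon_0$ for all $\x,\x'\in\Dc_0$.
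\end{definition}

Fix such a map. With $\bar\x$ uniform on $\Dw$, write
\[
L=1+\epsilon_0,\qquad
\la=\la_{\min}\big(\E[\varphi(\bar\x)\varphi(\bar\x)^\top]\big),\qquad
\Ab_n=\sum_{i=1}^n\varphi(\x_i)\varphi(\x_i)^\top .
\]
The definition gives $\|\varphi(\x)\|_2^2\le L$ for every $\x$, and hence $\la\le L$.

\begin{lemma}[Posterior variance]\label{lem:variance}
Let $\x_1,\x_2,\dots$ be any actions with $\la_{\min}(\Ab_n)\ge m>0$. Then, for all $\x\in\Dc_0$ and $t\ge n$,
\[
\sigma_{g,t}^2(\x)\le\frac{L\sigma^2}{m}+\epsilon_0\Big(1+\sqrt{Ln/m}\Big)^2 .
\]
\end{lemma}

\begin{lemma}[Random exploration]\label{lem:gram}
If $\x_1,\dots,\x_n$ are independent and uniform on $\Dw$, then
\[
\Pr\big(\la_{\min}(\Ab_n)<\la n/2\big)\le D\,e^{-\la n/(7L)} .
\]
\end{lemma}

The lemmas are proved in Appendices \ref{app:variance} and \ref{app:gram}. Suppose $\la>0$ and $T'<T$, and apply them with $n=T'$ and $m=\la T'/2$. Since $\la\le L$, we have $(1+\sqrt{2L/\la})^2\le(1+\sqrt2)^2L/\la\le6L/\la$. Thus, with probability at least $1-De^{-\la T'/(7L)}$,
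\begin{equation}\label{eq:key}
\sigma_{g,t}^2(\x)\le\frac{L}{\la}\Big(\frac{2\sigma^2}{T'}+6\epsilon_0\Big)
\qquad\text{for all }\x\in\Dc_0\text{ and }t\ge T'.
\end{equation}
Each regret bound follows by substituting its hypotheses into \eqref{eq:key}.

\subsection{Constraint with finite-dimensional RKHS}
If the RKHS of $k_g$ has dimension $D<\infty$, its feature map is a $(0,D)$-uniform approximation.

\begin{theorem}[Exact features]\label{thm:finite}
Let $T\ge1$ and $\delta\in(0,1/3)$. Suppose that $k_g$ has a $(0,D)$-uniform approximation with $\la>0$, and let $T'$ be an integer with
\[
T'\ge\frac{8\sigma^2\beta_T}{\la\epsilon^2}\vee\frac8\la\log\frac D\delta .
\]
Then $R_T\le BT'+\sqrt{C_1T\beta_T\gamma_T}$ with probability at least $1-3\delta$.
\end{theorem}

\subsection{Constraint with infinite-dimensional RKHS}
For approximate features, doubling the first lower bound on $T'$ leaves room for the term $6\epsilon_0$ in \eqref{eq:key}.

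\begin{theorem}[Approximate features]\label{thm:infinite}
Let $T\ge1$ and $\delta\in(0,1/3)$. Suppose that $k_g$ has an $(\epsilon_0,D)$-uniform approximation with $\la>0$, that $T'$ is an integer, and that
\[
\epsilon_0\le\frac{\epsilon^2}{32\beta_T}\Big(\frac{\sigma^2}{T^3}\vee\frac\la2\Big),
\qquad
T'\ge\frac{16\sigma^2\beta_T}{\la\epsilon^2}\vee\frac8\la\log\frac D\delta .
\]
Then $R_T\le BT'+\sqrt{C_1T\beta_T\gamma_T}$ with probability at least $1-3\delta$.
\end{theorem}

The hypothesis in \cite{AAT} is $\epsilon_0\le\epsilon^2\sigma^2/(32T^3\beta_T)$, which is the first of our two alternatives.\footnote{The statement of Theorem 3 in \cite{AAT} prints $C_1=8\log(1+\sigma^{-2})$. This is a misprint: its proof gives $8/\log(1+\sigma^{-2})$, as in Theorem 2 there.} Appendix \ref{app:theorems} completes the proof of both theorems.

\section{Comparison to the existing analysis}
We keep the outer structure of \cite{AAT} and replace its treatment of the variance. Three ingredients of that treatment are no longer needed.

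The first is the feature-space formula for the posterior variance. We only complete a square in \eqref{eq:posterior}.

The second is the perturbation bound of \cite{MK}, which \cite{AAT} uses to compare the true and approximate variances in round $t$ at a cost of $4t^3\epsilon_0/\sigma^2$. We never form an approximate posterior. Once the weights of a predictor are fixed, its error is an affine function of the kernel, so the triangle inequality handles the approximation. The resulting cost $6L\epsilon_0/\la$ does not grow with $t$. This is why $\epsilon_0\le\la\epsilon^2/(64\beta_T)$ suffices in Theorem \ref{thm:infinite}. Stationarity of $k_g$ plays no role.

The third is the general matrix Chernoff inequality of \cite{T}, whose proof there rests on Lieb's concavity theorem. For rank-one updates, the scalar inequality $q'\ge-q$ in Appendix \ref{app:gram} is enough.

\section{Discussion and future work}
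Lemma \ref{lem:variance} is deterministic, so the proof covers any exploration rule on $\Dw$ that achieves $\la_{\min}(\Ab_{T'})\ge\la T'/2$ with probability $1-\delta$. The assumption $\la>0$ is inherited from \cite{AAT}, and it requires the features of the seed set to span $\R^D$. It would be interesting to know whether explicit predictors also simplify the analysis of algorithms that enlarge a small seed set gradually.

\appendix

\section{Proof of Lemma \ref{lem:variance}}\label{app:variance}
Completing the square in \eqref{eq:posterior} shows that
\begin{equation}\label{eq:min}
\sigma_{g,t}^2(\x)=\min_{\ab\in\R^t}\Big\{k_g(\x,\x)-2\ab^\top\kb_{g,t}(\x)+\ab^\top\K_{g,t}\ab+\sigma^2\|\ab\|_2^2\Big\}.
\end{equation}
Choose $a_i=\varphi(\x_i)^\top\Ab_n^{-1}\varphi(\x)$ for $i\le n$, and $a_i=0$ for $i>n$. Then
\[
\sum_{i=1}^n a_i\varphi(\x_i)=\varphi(\x),\qquad
\|\ab\|_2^2=\varphi(\x)^\top\Ab_n^{-1}\varphi(\x)\le\frac Lm,\qquad
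\|\ab\|_1\le\sqrt n\,\|\ab\|_2 .
\]
If each value of $k_g$ were replaced by the corresponding inner product of features, the first three terms in \eqref{eq:min} would sum to $\|\varphi(\x)-\sum_ia_i\varphi(\x_i)\|_2^2=0$. This replacement changes each value by at most $\epsilon_0$. Hence
\[
\sigma_{g,t}^2(\x)\le\epsilon_0\big(1+2\|\ab\|_1+\|\ab\|_1^2\big)+\sigma^2\|\ab\|_2^2
\le\epsilon_0\Big(1+\sqrt{Ln/m}\Big)^2+\frac{L\sigma^2}{m},
\]
which is the claim. \qed

\section{Proof of Lemma \ref{lem:gram}}\label{app:gram}
We first show that, for a symmetric matrix $\Sm$ and a vector $\vb$ with $\|\vb\|_2\le1$,
\begin{equation}\label{eq:step}
\tr 2^{-\Sm-\vb\vb^\top}\le\tr2^{-\Sm}-\tfrac12\,\vb^\top2^{-\Sm}\vb .
\end{equation}
Let $\Mb(s)=\exp(-(\log2)\Sm-s\vb\vb^\top)$ and $q(s)=\vb^\top\Mb(s)\vb$. The formula for the derivative of a matrix exponential reads $\Mb'=-\int_0^1\Mb^r\vb\vb^\top\Mb^{1-r}\,dr$. H\"older's inequality in an eigenbasis of $\Mb$ gives $0\le\vb^\top\Mb^r\vb\le q^r\|\vb\|_2^{2(1-r)}\le q^r$ for $0<r<1$. Therefore
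\[
(\tr\Mb)'=-q,\qquad
q'=-\int_0^1(\vb^\top\Mb^r\vb)(\vb^\top\Mb^{1-r}\vb)\,dr\ge-q .
\]
The second relation gives $q(s)\ge e^{-s}q(0)$ for $s\ge0$. Integrating the first over $[0,\log2]$ then proves \eqref{eq:step}.

Now put $\rho=\la/L\le1$, and apply \eqref{eq:step} with $\Sm=\Ab_{i-1}/L$ and $\vb=\varphi(\x_i)/\sqrt L$. The vector $\vb$ is independent of $\Sm$, and $\la_{\min}(\E[\vb\vb^\top])=\rho$. So $\E[\vb^\top2^{-\Sm}\vb\mid\Sm]\ge\rho\tr2^{-\Sm}$, and induction from $\Ab_0=0$ yields
\[
\E\tr2^{-\Ab_n/L}\le D(1-\rho/2)^n\le De^{-\rho n/2}.
\]
If $\la_{\min}(\Ab_n)<\la n/2$, this trace exceeds $2^{-\rho n/2}$. By Markov's inequality, that has probability at most $De^{-\rho n(1-\log2)/2}\le De^{-\rho n/7}$. \qed

\section{Proof of Theorems \ref{thm:conf}, \ref{thm:finite} and \ref{thm:infinite}}\label{app:theorems}

\noindent{\bf Proof of Theorem \ref{thm:conf}.}
Each action depends only on earlier observations and independent draws, so Bayes' rule gives the same posterior as for a fixed sequence of actions. Given the first $t-1$ rounds, $f(\x)$ is therefore $\mathcal N(\mu_{f,t-1}(\x),\sigma_{f,t-1}^2(\x))$, and likewise for $g(\x)$. A standard normal $Z$ satisfies $\Pr(|Z|>s)\le e^{-s^2/2}$ for $s\ge0$. The total failure probability is thus at most $\sum_{t\ge1}2|\Dc_0|e^{-\beta_t/2}=\sum_{t\ge1}6\delta/(\pi^2t^2)=\delta$. \qed

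\noindent{\bf The variance condition.}
We show that, under the hypotheses of either regret theorem, \eqref{eq:target} holds with probability at least $1-\delta$. It is vacuous if $T'\ge T$, and it follows from $\sigma_{g,t}^2\le1$ if $\tau\ge1$. So assume $T'<T$ and $\tau<1$.

In Theorem \ref{thm:finite}, we have $\epsilon_0=0$, $L=1$ and $T'\ge2\sigma^2/(\la\tau)$. The right side of \eqref{eq:key} is then at most $\tau$.

In Theorem \ref{thm:infinite}, we have $T'\ge4\sigma^2/(\la\tau)$, so $\sigma^2/T^3\le\sigma^2/T'<\la/4$. The hypothesis on $\epsilon_0$ therefore reads $\epsilon_0\le\la\tau/16$. This implies $L-1\le L/16$, that is, $L\le16/15$. The right side of \eqref{eq:key} is then at most $\frac{16}{15}\big(\frac12+\frac38\big)\tau<\tau$.

In both cases $7L\le8$, so \eqref{eq:key} fails with probability at most $De^{-\la T'/8}\le\delta$.

\noindent{\bf Term II.}
Assume \eqref{eq:target} and the event of Theorem \ref{thm:conf}, and let $T'<t\le T$. Then $2w_{g,t}\le\epsilon$, so
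\[
\mu_{g,t-1}(\x^*)-w_{g,t}(\x^*)\ge g(\x^*)-2w_{g,t}(\x^*)\ge h .
\]
Thus $\x^*\in\Dts$. Write $s_t=\sigma_{f,t-1}(\x_t)\in[0,1]$ for every round. The rule \eqref{eq:rule} gives
\[
r_t\le\mu_{f,t-1}(\x_t)+w_{f,t}(\x_t)-f(\x_t)\le2\beta_T^{1/2}s_t .
\]
Following \cite{SKKS}, we use concavity of the logarithm and then successive Schur complements to get
\[
\log(1+\sigma^{-2})\sum_{t=1}^Ts_t^2\le\sum_{t=1}^T\log(1+\sigma^{-2}s_t^2)=\log\det(\I+\sigma^{-2}\K_{f,T})\le2\gamma_T .
\]
By Cauchy--Schwarz, Term II is at most $2\big(T\beta_T\sum_ts_t^2\big)^{1/2}\le\sqrt{C_1T\beta_T\gamma_T}$.

\noindent{\bf Term I.}
Every $r_t$ is at most $W=\max f-\min f$, and $\E W=2\E\max f$ by symmetry. For $s>0$, Jensen's inequality gives
\[
\E\max f\le\frac1s\log\sum_{\x\in\Dc_0}\E e^{sf(\x)}\le\frac{\log|\Dc_0|}{s}+\frac s2 .
\]
Taking $s=\sqrt{2\log(2|\Dc_0|)}$ shows that $\E W\le\delta B$ for the general value of $B$.

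For the RBF value we use the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{V}: if two centered Gaussian vectors satisfy $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max_iX_i\le\E\max_iY_i$. Since $2(1-e^{-\ell\|\x-\x'\|_2^2})\le2\ell\|\x-\x'\|_2^2$, it applies to $X_\x=f(\x)$ and $Y_\x=\sqrt{2\ell}\,\boldsymbol\xi^\top\x$, where $\boldsymbol\xi$ is standard normal in $\R^d$. Hence
\[
\E W\le\sqrt{2\ell}\;\E\max_{\x,\x'\in\Dc_0}\boldsymbol\xi^\top(\x-\x')\le\sqrt{2\ell d}\,\diam(\Dc_0)=\delta B .
\]
For either value of $B$, Markov's inequality gives $\Pr(W>B)\le\delta$. When $W\le B$, Term I is at most $BT'$.

\noindent{\bf Completing the proof of Theorems \ref{thm:finite} and \ref{thm:infinite}.}
The event of Theorem \ref{thm:conf}, condition \eqref{eq:target} and the event $W\le B$ each fail with probability at most $\delta$. When all three hold, adding Terms I and II gives $R_T\le BT'+\sqrt{C_1T\beta_T\gamma_T}$. \qed

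\end{document}
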